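# The Pessimistic Tariff Optimization Problem for Demand Response Is Polynomially Solvable Whenever It Has an Optimal Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the pessimistic variant of a bilevel tariff optimization problem in which a retailer prices $T$ periods and each of $m$ consumers solves a continuous knapsack problem. Kis, Kovács and Mészáros approximated its supremum by solving a perturbed optimistic problem as a mixed-integer program. Their result is strengthened in two ways. First, whenever the supremum is attained, an exactly optimal tariff is computed in strongly polynomial time, for any number of consumers. This tariff minimizes the consumers' surplus and does not depend on the wholesale prices. Second, whether or not the supremum is attained, a tariff within $\varepsilon\Gamma$ of it is computed in time $(mT/\varepsilon)^{O(m)}$ times a polynomial in the input size, where $\Gamma$ is the sum of the demand limits times the largest absolute unit margin allowed by the price bounds. Lower bounds complement both results. Already for one consumer, deciding attainment is coNP-complete, and approximating the supremum within a constant factor is NP-hard. Under the Exponential Time Hypothesis, the exponent $O(m)$ cannot be replaced by $o(m)$.

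**Keywords:** demand response; bilevel optimization; pessimistic case; strongly polynomial algorithm; approximation scheme

## 1. Introduction

Time-dependent electricity tariffs are commonly designed with Stackelberg models [1–3]. A retailer, the leader, announces a price for each period, and the consumers, the followers, schedule their loads optimally. A consumer may be indifferent between schedules that give the retailer very different profits. The *optimistic* variant resolves such ties in the retailer's favor. The *pessimistic* variant resolves them against the retailer, and so describes the profit that can be guaranteed.

Kis, Kovács and Mészáros [1] analyzed the pessimistic variant for consumers with deferrable loads. Their main result ([1], Theorem 5 and Proposition 6) assumes that the set of feasible tariffs has a nonempty interior. It states that tariffs with a unique response come arbitrarily close to the pessimistic supremum, and that such tariffs can be derived from a perturbed optimistic problem. That problem is solved as a mixed-integer linear program (MILP), with no polynomial bound on the running time. The perturbations are only required to be sufficiently small, and the output is guaranteed to be near-optimal rather than optimal, even when an optimal tariff exists.

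This paper shows that an optimal tariff, if there is one, can be found by linear programming alone. It also determines how efficiently the remaining instances can be approximated.

**Main results.**

1. If the pessimistic supremum is attained, an optimal tariff is computed in strongly polynomial time for any number of consumers (Theorem 1). A polynomial bound also holds for arbitrary bounded linear programming models of the consumers, such as models with batteries, and for any bounded cost function of the retailer.
2. For every fixed number $m$ of consumers, the pessimistic variant has a fully polynomial approximation scheme with additive error (Theorem 2). Under the interior assumption of [1], the computed tariff has a unique response. For fixed $m$, the exact supremum is found in pseudo-polynomial time (Corollary 1).
3. For one consumer, attainment is coNP-complete to decide, and constant-factor approximation is NP-hard (Theorem 3). Under the Exponential Time Hypothesis (ETH), the exponent $O(m)$ in the running time of the scheme cannot be replaced by $o(m)$ (Theorem 4).

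**Structure of the paper.** Section 2 reviews related work, and Section 3 defines the problem. Section 4 establishes the structural properties used later. Instances with an optimal solution are solved in Section 5, and general instances in Section 6. Section 7 proves the lower bounds, and Section 8 draws conclusions.

## 2. Literature Review

Pessimistic bilevel problems need not have optimal solutions, and they are usually regarded as harder than optimistic ones; see Dempe [4]. Molodtsov [5] and Loridan and Morgan [6] approximated them by optimistic problems in which a small multiple of the leader's payoff is subtracted from the follower's. Wiesemann et al. [7] used a sequence of value function relaxations. Zeng [8] reduced pessimistic problems that have an optimal solution to optimistic ones. Further reformulations were given by Henke et al. [9] for linear problems, and by Stein and Zemkoho [10]. These methods lead to problems that are nonconvex in general.

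As for complexity, Buchheim [11] proved that the decision versions of both variants of linear bilevel optimization belong to NP. Pricing problems differ from that setting because the leader's variables enter the follower's objective. Sugishita and Carvalho [12] proved NP-completeness for a pricing problem with one leader variable and a general linear programming follower. Grüne et al. [13] studied pricing against combinatorial followers. Bui et al. [14] solved network pricing in polynomial time for a fixed number of prices, and Jacquet et al. [15] used the polyhedral subdivision of the price space in a local search for electricity contracts. Buchheim et al. [16] gave a pseudo-polynomial additive approximation scheme for a stochastic bilevel continuous knapsack problem in which the leader chooses the capacity.

The tariff problem considered here was proved NP-hard for multiple consumers by Kovács [3]. Polynomial algorithms were given in [1] for one consumer, assuming no upper bounds on the prices together with regularity and non-degeneracy conditions. Related pessimistic pricing models have been treated by a hybrid genetic algorithm [17] and by mixed-integer programming [18].

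Several tools below are known. The decomposition of profit into welfare and consumer surplus underlies the single-level formulations in [1,15]. The perturbation in Section 6.2 is that of [5,6], supplied here with an explicit error bound. The rounded dynamic program follows the approach of Ibarra and Kim [19]. To the best of the author's knowledge, Theorems 1–4 are new.

## 3. Problem Definition

The model is that of [1]. Write $[T]=\{1,\dots,T\}$. The leader buys electricity at the wholesale prices $c_t$ and selects a tariff from

$$P=\Big\{q\in\mathbb R^T:\ q_t^l\le q_t\le q_t^u\ \ (t\in[T]),\ \ \sum_{t=1}^T q_t\le B\Big\},$$

where $B/T$ is the limit on the average price. Follower $i\in[m]$ has utilities $u_{it}$ and selects a schedule from

$$X_i=\Big\{x_i\in\mathbb R^T:\ x_{it}^l\le x_{it}\le x_{it}^u\ \ (t\in[T]),\ \ D_i^l\le\sum_{t=1}^T x_{it}\le D_i^u\Big\},$$

where $x^l_{it}\ge0$. The data are rational, and $P$ and $X=X_1\times\dots\times X_m$ are nonempty. The encoding length of the instance is denoted by $|I|$.

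Abbreviate $u\cdot x=\sum_{i,t}u_{it}x_{it}$ and $q\cdot x=\sum_{i,t}q_tx_{it}$, and define $c\cdot x$ likewise. The set $\Omega(q)$ of *responses* consists of the maximizers of $u\cdot x-q\cdot x$ over $X$. The leader's profit is $p(q,x)=q\cdot x-c\cdot x$. Put

$$F_o(q)=\max_{x\in\Omega(q)}p(q,x),\qquad F_p(q)=\min_{x\in\Omega(q)}p(q,x).$$

The optimistic and pessimistic values of this *tariff problem* are

$$S_o=\max_{q\in P}F_o(q),\qquad S=\sup_{q\in P}F_p(q).$$

The maximum $S_o$ exists because the set of pairs $(q,x)$ with $q\in P$ and $x\in\Omega(q)$ is compact. The supremum $S$ may or may not be attained.

**Example 1** (Attained supremum). *Let $T=2$, $m=1$, $P=[0,1]^2$, $0\le x_t\le1$, $D^l=D^u=1$, $c=(0,1)$ and $u=(1,0)$. No profit exceeds $1$. Every tariff $(1,q_2)$ with $q_2>0$ guarantees $S=1$, whereas $F_p(1,0)=-1$.*

**Example 2** (Unattained supremum). *Change the utilities to $u=(1,1)$. Then $F_p(1-\delta,1)=1-\delta$ for $0<\delta\le1$, so $S=1$. A profit of $1$ requires $q_1=1$, but then the follower may move its load to period 2. Hence $S$ is not attained.*

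The following normalization loses no generality.

**Assumption 1.** *All data are integers, $D_i^l\ge0$, $D_i^u\ge1$, $x_{it}^u\le D_i^u$, and $P\ne\{c\}$.*

It is achieved by rescaling prices and quantities, tightening redundant bounds and deleting followers who cannot consume. The case $P=\{c\}$ is trivial. Define

$$L=\sum_{i=1}^mD_i^u,\qquad R=\max_{t\in[T]}\max\{|q_t^l-c_t|,|q_t^u-c_t|\},\qquad \Gamma=RL.$$

Rescaling multiplies $\Gamma$ and all profits by the same factor. For $q,q'\in P$ and $x\in X$,

$$|p(q,x)|\le\Gamma,\qquad |p(q,x)-p(q',x)|\le L\|q-q'\|_\infty,\qquad q_t^u-q_t^l\le2R. \tag{1}$$

The hypothesis of Theorem 5 in [1] is

$$q_t^l<q_t^u\quad(t\in[T]),\qquad \sum_{t=1}^Tq_t^l<B. \tag{2}$$

Here it is needed only to obtain a unique response.

## 4. Preliminaries

### 4.1. The Continuous Knapsack Problem

Add an artificial period $0$ for unused demand, and write $[T]_0=\{0,\dots,T\}$. Its data are

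$$u_{i0}=c_0=q_0=q_0^l=q_0^u=0,\qquad x_{i0}^l=0,\qquad x_{i0}^u=D_i^u-D_i^l.$$

The demand constraint of follower $i$ becomes $\sum_{t=0}^Tx_{it}=D_i^u$.

Fix $i$ and weights $w_t$, $t\in[T]_0$. Under a tariff $q$, the weights are $w_t=u_{it}-q_t$. A vector $y$ with $x_i^l\le y\le x_i^u$, whatever its total, is called *greedy* if

$$y_t<x_{it}^u\ \text{ and }\ y_s>x_{is}^l\quad\Longrightarrow\quad w_t\le w_s .$$

A number $\lambda$ is a *threshold* of $y$ if $w_t\le\lambda$ whenever $y_t<x_{it}^u$, and $w_s\ge\lambda$ whenever $y_s>x_{is}^l$.

**Proposition 1.**

*(a) A vector is greedy if and only if it has a threshold. The threshold can then be chosen among the weights.*

*(b) A schedule in $X_i$ maximizes $\sum_tw_tx_{it}$ if and only if it is greedy. If the weights are distinct, the maximizer is unique.*

*(c) For every greedy $y$, some maximizer $x_i$ satisfies $\|x_i-y\|_1=|\sum_ty_t-D_i^u|$.*

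**Proof.** (a) A vector with a threshold is clearly greedy. Conversely, take $\lambda=\min\{w_s:y_s>x_{is}^l\}$, or the largest weight if this set is empty.

(b) A schedule that is not greedy is improved by moving load between two periods. If $x_i$ has threshold $\lambda$ and $x_i'\in X_i$, then

$$\sum_tw_t(x'_{it}-x_{it})=\sum_t(w_t-\lambda)(x'_{it}-x_{it})\le0.$$

If two greedy schedules differ, then $x_{it}<x'_{it}$ and $x_{is}>x'_{is}$ for some $s\neq t$, which forces $w_s=w_t$.

(c) If the total is too small, raise the unsaturated coordinates one after another, in non-increasing order of weight, until it equals $D_i^u$. If it is too large, lower coordinates in the opposite order. Both operations preserve greediness, and they reach the required total because $X_i\neq\emptyset$. □

In particular, $F_o(q)$ and $F_p(q)$ can be evaluated by sorting the periods by weight and breaking ties by the margins $q_t-c_t$. Moreover, the vertices of $X$ are integral, since a vertex of $X_i$ has at most one coordinate strictly between its bounds.

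### 4.2. General Properties of Optimal Solutions

The next two propositions do not use the knapsack structure, so they are stated more generally.

**Definition 1.** *In the* extended model, *$P\subset\mathbb R^T$ is any nonempty polytope, and $X$ is any nonempty compact set whose convex hull is a polytope. The set $\Omega(q)$ consists of the maximizers of $u^\top x-q^\top Ax$ over $X$, where the matrix $A$ maps decisions to net purchases. The leader's cost $C:X\to\mathbb R$ is any bounded function, and*

$$F_p(q)=\inf_{x\in\Omega(q)}\big(q^\top Ax-C(x)\big),\qquad S=\sup_{q\in P}F_p(q).$$

The tariff problem is a special case. Define the consumers' surplus and the worst-case welfare by

$$V(q)=\max_{x\in X}\big(u^\top x-q^\top Ax\big),\qquad W(q)=\inf_{x\in\Omega(q)}\big(u^\top x-C(x)\big).$$

All responses to $q$ have the same surplus, so

$$F_p(q)=W(q)-V(q). \tag{3}$$

The function $V$ is convex and piecewise linear. Let $V^*$ be its minimum on $P$, and let $P^*$ be the polytope of its minimizers.

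**Proposition 2.** *In the extended model, every local maximizer of $F_p$ on $P$ belongs to $P^*$.*

**Proof.** Fix $q\in P$. The polytope $\operatorname{conv}X$ has finitely many vertices, and those that are not optimal for the followers at $q$ remain non-optimal at every $q'$ close enough to $q$. Each $x\in\Omega(q')$ is a convex combination of vertices that are optimal at $q'$. Hence $\Omega(q')\subseteq\Omega(q)$, and therefore $W(q')\ge W(q)$. By (3),

$$F_p(q')-F_p(q)\ge V(q)-V(q')$$

for all $q'\in P$ near $q$. If $q$ is a local maximizer of $F_p$, it is thus a local minimizer of $V$ on $P$. By convexity, it is a global minimizer. □

**Proposition 3.** *In the extended model, let $q^\circ$ lie in the relative interior of $P^*$. Then $F_p(q^\circ)\ge F_p(q)$ for all $q\in P^*$.*

**Proof.** Since $q^\circ$ is a relative interior point, $q^\circ=\theta q+(1-\theta)q'$ for some $q'\in P^*$ and $0<\theta<1$. Let $x\in\Omega(q^\circ)$. The affine function $z\mapsto u^\top x-z^\top Ax$ equals $V^*$ at $q^\circ$, and it is at most $V^*$ at both $q$ and $q'$. It therefore equals $V^*=V(q)$ at $q$, which means $x\in\Omega(q)$.

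Thus $\Omega(q^\circ)\subseteq\Omega(q)$ and $W(q^\circ)\ge W(q)$. As $V(q^\circ)=V(q)$, the claim follows from (3). □

## 5. The Polynomially Solvable Case with an Attained Supremum

The strongly polynomial bound uses the theorem of Tardos [20]: a rational linear program can be solved with a number of arithmetic operations polynomial in the encoding length of its constraint matrix alone, on numbers of size polynomial in the whole input.

**Theorem 1.** *Consider the extended model.*

*(a) If $S$ is attained, then it is attained at every relative interior point $q^\circ$ of $P^*$.*

*(b) If $u$ and $A$ are rational, and $P$ and $X$ are polytopes given by rational linear inequalities, then such a point $q^\circ$ can be computed in polynomial time, without access to $C$.*

*(c) For the tariff problem, with any number of consumers, the computation is strongly polynomial.*

**Proof.** (a) An optimal tariff lies in $P^*$ by Proposition 2, and $q^\circ$ is at least as good by Proposition 3.

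(b) Let $X=\{x:Ex\le d\}$. By linear programming duality, $P^*$ is the projection onto $q$ of the optimal face $\Phi$ of

$$\text{Minimize } d^\top y\quad\text{subject to}\quad E^\top y+A^\top q=u,\quad y\ge0,\quad q\in P. \tag{4}$$

Solve the dual of (4). By complementary slackness, $\Phi$ is obtained from the constraints of (4) by turning the inequalities with a positive multiplier into equations.

For each inequality of (4), maximize a new variable $\sigma$ subject to $(q,y)\in\Phi$, $\sigma\le1$, and the condition that $\sigma$ is at most the slack of that inequality. Take the average of the resulting points $(q,y)$. It lies in $\Phi$ and satisfies strictly every inequality that is not tight on the whole of $\Phi$. Hence it lies in the relative interior of $\Phi$. A linear map sends the relative interior of a convex set onto that of its image ([21], Theorem 6.6), so the $q$-part of the average is a valid $q^\circ$.

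(c) In the tariff problem, the procedure solves $O(mT)$ linear programs, each with $O(mT)$ variables and constraints. All their matrix entries are $0$ or $\pm1$, so the theorem of Tardos applies. □

The relative interior is essential. In Example 1, $P^*=\{1\}\times[0,1]$, and its vertex $(1,0)$ is not optimal. In Example 2, $P^*=\{(1,1)\}$ and $F_p(1,1)=0<S$, so $q^\circ$ need not be close to optimal when the supremum is not attained.

**Example 3** (A large inflexible load). *Add a fixed load $\alpha\ell$, with $\ell\in\mathbb R_+^T$, to a tariff problem. Suppose that $\ell^\top q$ has a unique maximizer $\bar q$ on $P$, and that the original consumers have a unique response to $\bar q$. Since $P$ is a polytope, $\ell^\top(\bar q-q)\ge\gamma\|\bar q-q\|_\infty$ on $P$ for some $\gamma>0$. The pessimistic profit from the original consumers is bounded, and it is affine near $\bar q$. It therefore exceeds its value at $\bar q$ by at most a constant times $\|\bar q-q\|_\infty$. Hence the supremum is attained, at $\bar q$, for all sufficiently large $\alpha$.*

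## 6. The General Case with Multiple Consumers

The rest of the paper concerns the tariff problem of Section 3. Attainment is no longer assumed.

### 6.1. Approximation of the Optimistic Variant

In this subsection, the utilities may be arbitrary rationals. The method enumerates candidates for the followers' thresholds. Once these are fixed, the periods interact only through the demand constraints and the limit $B$.

Fix an integer $n\ge2$ and define the price grids

$$G_t=\{q_t^l+j(q_t^u-q_t^l)/n:\ j=0,\dots,n\},\qquad t\in[T]_0.$$

**Definition 2.** *The set $\Lambda$ consists of the vectors $\lambda\in\mathbb R^m$ whose coordinates can be fixed one at a time, in some order, each by one of the following rules:*

1. *$\lambda_i=u_{it}-g$ for some $t\in[T]_0$ and $g\in G_t$;*
2. *$\lambda_i=u_{it}-u_{jt}+\lambda_j$ for some $t\in[T]_0$ and some previously fixed $\lambda_j$.*

*For $\lambda\in\Lambda$, the candidate prices of period $t$ form the set*

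$$\Pi_t(\lambda)=\big(G_t\cup\{u_{it}-\lambda_i:i\in[m]\}\big)\cap[q_t^l,q_t^u].$$

There are at most $(T+1)(n+m)$ choices for each coordinate. Hence $|\Lambda|\le((T+1)(n+m))^m$, and $\Lambda$ can be listed by trying all combinations and discarding those with cyclic references.

**Lemma 1.** *There are $\lambda\in\Lambda$, $\hat q\in P$ and $x^*\in X$ such that $\hat q_t\in\Pi_t(\lambda)$ for all $t$, each $\lambda_i$ is a threshold of $x_i^*$ under $\hat q$, and $p(\hat q,x^*)\ge S_o-2\Gamma/n$.*

**Proof.** Let $(q^*,x^*)$ be an optimistic optimum. Choose thresholds $\lambda_i^*$ among the weights $u_{it}-q_t^*$. Let $g_t$ be the largest element of $G_t$ not exceeding $q_t^*$, and put $\bar\lambda_i=\max_{t\in[T]_0}(u_{it}-g_t)\ge\lambda_i^*$. Consider the system

$$g\le q\le q^*,\qquad \lambda^*\le\lambda\le\bar\lambda,$$

$$q_t+\lambda_i\le u_{it}\ \text{ if }x_{it}^*>x_{it}^l,\qquad q_t+\lambda_i\ge u_{it}\ \text{ if }x_{it}^*<x_{it}^u.$$

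Its solution set is compact and contains $(q^*,\lambda^*)$. Let $(\hat q,\lambda)$ be a solution minimizing $\sum_tq_t-\sum_i\lambda_i$. Then $\hat q\in P$, because $q^l\le\hat q\le q^*$, and the $\lambda_i$ are thresholds. Also $\|\hat q-q^*\|_\infty\le2R/n$, so the profit bound follows from (1).

Form a bipartite graph by joining follower $i$ to period $t$ whenever $\hat q_t+\lambda_i=u_{it}$. Every component contains a period with $\hat q_t=g_t$ or a follower with $\lambda_i=\bar\lambda_i$. Otherwise, all prices of the component could be lowered, and all its thresholds raised, by the same small amount. The sums $q_t+\lambda_i$ within the component would be unchanged, and the constraints between different components are slack. This would contradict minimality.

Root a spanning tree of each component at such a vertex. A follower that is the root, or a child of the root, satisfies rule 1. Every other follower satisfies rule 2, with $j$ its grandparent. Thus $\lambda\in\Lambda$. Each period is either a root, with $\hat q_t=g_t$, or adjacent to a follower. In both cases $\hat q_t\in\Pi_t(\lambda)$. □

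**Proposition 4.** *A tariff $q\in P$ with $F_o(q)\ge S_o-6\Gamma/n$ can be computed in time $(mTn)^{O(m)}|I|^{O(1)}$.*

**Proof.** Put $\kappa=n(T+1)$ and fix $\lambda\in\Lambda$. An *option* for period $t\in[T]_0$ consists of a price $q_t\in\Pi_t(\lambda)$ and loads $y_{1t},\dots,y_{mt}$ such that

- $y_{it}=x_{it}^u$ if $u_{it}-q_t>\lambda_i$;
- $y_{it}=x_{it}^l$ if $u_{it}-q_t<\lambda_i$;
- $y_{it}=x_{it}^l+j(x_{it}^u-x_{it}^l)/\kappa$ for some $j\in\{0,\dots,\kappa\}$ otherwise.

Its *signature* is the integer vector

$$\Big(\Big\lfloor\frac{\kappa y_{1t}}{D_1^u}\Big\rfloor,\dots,\Big\lfloor\frac{\kappa y_{mt}}{D_m^u}\Big\rfloor,\ \Big\lfloor\frac{\kappa(q_t-c_t)\sum_iy_{it}}{\Gamma}\Big\rfloor\Big)\in[-\kappa,\kappa]^{m+1}.$$

Process the periods in order. For each reachable sum of signatures, store one sequence of options with the smallest sum of prices. The table for a period is obtained by extending every sequence in the preceding table by every option. After the last period, evaluate $F_o$ at all stored tariffs with $\sum_tq_t\le B$. Return the best tariff found over all $\lambda\in\Lambda$.

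A period has at most $(n+m+1)(\kappa+1)^m$ options, and a table has at most $(2\kappa(T+1)+1)^{m+1}$ entries. All numbers have length polynomial in $|I|$ and $\log n$. Together with the bound on $|\Lambda|$, this gives the running time.

For the error bound, take $\lambda,\hat q,x^*$ from Lemma 1. If $u_{it}-\hat q_t\ne\lambda_i$, then $x_{it}^*$ already has the value prescribed above. Round the other coordinates down to their load grids. The resulting pair $(\hat q,\hat y)$ is a sequence of options, and

$$\|\hat y_i-x_i^*\|_1\le D_i^u/n,\qquad p(\hat q,\hat y)\ge S_o-3\Gamma/n.$$

Let $(q,y)$ be the stored sequence with the same sum of signatures. Then $\sum_tq_t\le\sum_t\hat q_t\le B$, so $q\in P$. Two sums of $T+1$ real numbers whose floors have equal totals differ by less than $T+1$. Consequently,

$$\Big|\sum_{t=0}^Ty_{it}-D_i^u\Big|\le 2D_i^u/n,\qquad p(q,y)\ge S_o-4\Gamma/n.$$

Each $y_i$ has threshold $\lambda_i$ under $q$. By Proposition 1, there is an exact response $x\in\Omega(q)$ with $\|x_i-y_i\|_1\le2D_i^u/n$ for all $i$. Since $|q_t-c_t|\le R$,

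$$F_o(q)\ge p(q,x)\ge p(q,y)-2\Gamma/n\ge S_o-6\Gamma/n.\qquad\square$$

### 6.2. Solution of the General Pessimistic Variant

The perturbation of [5,6] stays within the class of tariff problems, since it amounts to moving the utilities toward the wholesale prices. For $0\le\eta\le1$, let

$$u_{it}^\eta=(1-\eta)u_{it}+\eta c_t.$$

The symbols $\Omega^\eta$, $F_o^\eta$ and $S_o^\eta$ refer to the instance with these utilities. The sets $P$ and $X$ and the number $\Gamma$ are unchanged. The followers' objective becomes

$$(1-\eta)(u\cdot x-q\cdot x)-\eta\,p(q,x). \tag{5}$$

**Lemma 2.** *Let $q\in P$. Then $F_o^\eta(q)\le F_p(q)$ for all $0<\eta\le1$. Moreover, some vertex $x$ of $X$ satisfies $p(q,x)=F_p(q)$ and belongs to $\Omega^\eta(q)$ for all sufficiently small $\eta\ge0$.*

**Proof.** If $x\in\Omega^\eta(q)$ and $y\in\Omega(q)$, then (5) gives

$$\eta\big(p(q,y)-p(q,x)\big)\ge(1-\eta)\big((u\cdot y-q\cdot y)-(u\cdot x-q\cdot x)\big)\ge0.$$

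This proves the first claim. For the second, let $x$ be a vertex of the face $\Omega(q)$ that minimizes $p(q,\cdot)$. Under (5), it is at least as good as the other vertices of this face for every $\eta$. For small $\eta$, it is better than the finitely many remaining vertices of $X$. □

Put $U=\max\{1,\max_{i,t}|u_{it}-c_t|\}$ and $\Delta=2UT(T+1)$.

**Lemma 3.** *The number $S$ is a fraction with denominator at most $T$. For rational $0<\theta\le1$ and $\eta=\theta/\Delta$,*

$$S-2\theta\Gamma\le S_o^\eta\le S.$$

*Furthermore, some $q\in P$ with $F_p(q)\ge S-2\theta\Gamma$ has encoding length polynomial in $|I|$ and the length of $\theta$.*

**Proof.** For a vertex $x$ of $X$, let

$$K_x=\{(q,\zeta)\in P\times[0,1]:\ x\in\Omega^\zeta(q)\}.$$

By Proposition 1(b), this is the polytope defined by the bounds on the variables, the row $\sum_tq_t\le B$, and the inequalities

$$q_s-q_t+\zeta\big((u_{is}-c_s)-(u_{it}-c_t)\big)\le u_{is}-u_{it}$$

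for all $i$ and all distinct $s,t\in[T]_0$ with $x_{is}>x_{is}^l$ and $x_{it}<x_{it}^u$. Here $q_0=0$ is a constant.

Without the column of $\zeta$ and the row $\sum_tq_t\le B$, the matrix is totally unimodular, as each row contains at most one $1$, at most one $-1$, and otherwise zeros. Expansion along the omitted row bounds the absolute value of every subdeterminant avoiding the column of $\zeta$ by $T$. Expansion along that column then bounds the absolute value of every subdeterminant by $\Delta$.

Call $x$ *admissible* if $K_x$ contains a point with $\zeta=0$ and a point with $\zeta>0$. Define

$$S'=\max\{p(q,x):\ x\text{ admissible},\ (q,0)\in K_x\}.$$

By the second part of Lemma 2, admissible vertices exist and $S\le S'$. The maximum is attained at some $(q^0,x)$, where $q^0$ is a vertex of $\{q:(q,0)\in K_x\}$. By Cramer's rule, the coordinates of $q^0$ have a common denominator at most $T$. Since $x$ and $c$ are integral, $S'$ also has denominator at most $T$.

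As $x$ is admissible, $K_x$ has a vertex $(q^1,\zeta_1)$ with $\zeta_1>0$, and Cramer's rule gives $\zeta_1\ge1/\Delta$. Put $\rho=\eta/\zeta_1\le\theta$ and $q=(1-\rho)q^0+\rho q^1$. Then $(q,\eta)\in K_x$. By Lemma 2 and (1),

$$S\ge F_p(q)\ge F_o^\eta(q)\ge p(q,x)\ge S'-2\theta\Gamma.$$

Letting $\theta\to0$ shows that $S=S'$. The same chain gives the lower bound on $S_o^\eta$, and Lemma 2 gives the upper bound. Finally, $q$ is formed from $\theta$ and two vertices of polynomial encoding length. □

**Lemma 4.** *Assume (2). Given a rational $q\in P$ and a rational $0<\theta\le1$, one can compute in polynomial time a tariff $q'\in P$ with a unique response, with $q'_t<q_t^u$ for all $t\in[T]$, and with $F_p(q')\ge F_p(q)-2\theta\Gamma$.*

**Proof.** Let $z_t=q_t^l+t/(T+1)^2$. By (2) and integrality, $z\in P$ and $z_t<q_t^u$ for $t\in[T]$. Under $z$, the weights of each follower on $[T]_0$ are distinct, because their fractional parts differ. Let $N$ be a common denominator of the $q_t$, and put

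$$\rho=\min\{\theta,1/(5RN)\},\qquad q'=(1-\rho)q+\rho z.$$

Consider the difference of two weights of one follower. If it is nonzero under $q$, its absolute value is at least $1/N$. It changes by at most $4R\rho<1/N$, so it keeps its sign. If it is zero under $q$, it becomes $\rho$ times the nonzero difference under $z$.

By Proposition 1(b), the response $x$ to $q'$ is unique. It is also greedy under $q$, so $x\in\Omega(q)$. Hence

$$F_p(q')=p(q',x)\ge p(q,x)-2\rho\Gamma\ge F_p(q)-2\theta\Gamma.\qquad\square$$

**Algorithm 1.** PESSIMISTIC APPROXIMATION

1. Put $n=\lceil10/\varepsilon\rceil$ and $\eta=1/(n\Delta)$.
2. Apply Proposition 4 with parameter $n$ to the instance with utilities $u^\eta$, obtaining $q$.
3. If (2) holds, replace $q$ by the tariff of Lemma 4 with $\theta=1/n$. Output $q$.

**Theorem 2.** *For every instance of the tariff problem and every $0<\varepsilon\le1/2$, Algorithm 1 returns a tariff $q\in P$ with*

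$$F_p(q)\ge S-\varepsilon\Gamma$$

*in time $(mT/\varepsilon)^{O(m)}|I|^{O(1)}$. If (2) holds, then $q_t<q_t^u$ for all $t\in[T]$, and the response to $q$ is unique.*

**Proof.** After Step 2, Lemma 2, Proposition 4 and Lemma 3 give

$$F_p(q)\ge F_o^\eta(q)\ge S_o^\eta-6\Gamma/n\ge S-8\Gamma/n.$$

Step 3 loses at most another $2\Gamma/n$ and ensures the additional properties. The perturbed instance has length polynomial in $|I|$ and $\log n$, so the running time follows from Proposition 4. □

**Corollary 1.** *For any $m$, the exact value of $S$ can be recovered in polynomial time from the value of one optimistic instance of polynomial size. For fixed $m$ and integer data, $S$ can be computed, and its attainment decided, in time polynomial in $|I|$ and $\Gamma$.*

**Proof.** Distinct fractions with denominators at most $T$ differ by at least $1/T^2$. By Lemma 3, it therefore suffices to enclose $S$ in an interval of length $1/(2T^2)$ and try each denominator. Such an interval is given by $S_o^\eta$ with $\theta=1/(4T^2\Gamma)$, and also by Theorem 2 with $\varepsilon=1/(2T^2\Gamma)$. By Theorem 1, $S$ is attained exactly when $F_p(q^\circ)=S$. □

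## 7. Lower Bounds

All instances constructed here satisfy (2). Negative wholesale prices are used only for convenience. Adding a constant to all utilities, wholesale prices and price bounds, and $T$ times that constant to $B$, gives an equivalent instance.

### 7.1. One Consumer

**Theorem 3.** *The following statements hold for the tariff problem.*

*(a) Deciding whether $S$ is attained is coNP-complete, and it remains so for $m=1$.*

*(b) For every constant $\beta\ge1$, it is NP-hard to approximate $S$ within a factor $\beta$, even if $m=1$, $S>0$ and $c\le q^l$.*

*(c) Computing $S_o$ is NP-hard even on instances with $m=1$ in which $S$ is attained.*

**Proof.** First consider membership in coNP. Compute $q^\circ$ as in Theorem 1. By that theorem, any $q\in P$ with $F_p(q)>F_p(q^\circ)$ certifies that $S$ is not attained. If $S$ is not attained, then $S-F_p(q^\circ)$ is a positive rational of polynomial length. Lemma 3 with $\theta=(S-F_p(q^\circ))/(4\Gamma)$ then provides a certificate of polynomial length.

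The hardness claims use the NP-complete problem SUBSET SUM [22]. Given positive integers $a_1,\dots,a_k,b$, it asks whether $a(J):=\sum_{t\in J}a_t=b$ for some $J\subseteq[k]$. It may be assumed that all these numbers are even, $k\ge2$, and $b\le H:=a([k])$.

Let $B\in\{b,b+1\}$, and choose an integer $M>\beta^2HB$. There are $T=k+2$ periods with $q_t^l=0$, $q_t^u=B$ and $x_t^l=0$. The demand is $D^l=D^u=D:=2H-b+1$, so $H<D<2H$. The other data are in Table 1.

**Table 1.** Data of the reduction from SUBSET SUM.

| | $t\in[k]$ | $t=k+1$ | $t=k+2$ |
|---|---|---|---|
| $x_t^u$ | $a_t$ | $H$ | $H$ |
| $u_t$ | $a_t$ | $0$ | $B+H+1$ |
| $c_t$ | $0$ | $-M$ | $0$ |

The profit is $q\cdot x+Mx_{k+1}$, where $0\le q\cdot x\le HB$.

*The surplus minimizer.* Let $q^\circ$ charge $B$ in period $k+2$ and $0$ elsewhere. Every response $x^\circ$ to it has $x^\circ_{k+2}=H$ and $x^\circ_{k+1}=0$, so $F_p(q^\circ)=HB$. Since $x_t^\circ<H$ for $t\ne k+2$, every other $q\in P$ satisfies

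$$V(q)\ge u\cdot x^\circ-q\cdot x^\circ=V(q^\circ)+HB-q\cdot x^\circ>V(q^\circ).$$

Thus $P^*=\{q^\circ\}$. By Theorem 1, $S$ is attained if and only if $S=HB$.

*No-instances.* Suppose that a response to some $q\in P$ has $x_{k+1}>0$. Put $J=\{t\in[k]:q_t\ge a_t\}$. The periods in $[T]\setminus(J\cup\{k+1\})$ have positive weight, while period $k+1$ does not, so they are saturated. Hence $2H-a(J)<D$, that is, $a(J)>b-1$. Also $a(J)\le B\le b+1$, and parity gives $a(J)=b$. For a no-instance, it follows that $x_{k+1}=0$ in every response, and $S=S_o=HB$.

*The choice $B=b+1$.* If $a(J)=b$, charge $a_t+1/k$ for $t\in J$ and $0$ elsewhere. The periods with positive weight have total capacity $D-1$. Period $k+1$ has weight zero, and the periods in $J$ have negative weight. Every response therefore has $x_{k+1}=1$, so $S\ge M>\beta^2HB$. This proves (a) and (b).

*The choice $B=b$.* For any $q\in P$, the set $J=\{t\in[k]:q_t>a_t\}$ has $a(J)\le b-1$. The periods in $[T]\setminus(J\cup\{k+1\})$ have nonnegative weight and total capacity at least $D$. Some response thus has $x_{k+1}=0$. Hence $S=HB$, and $S$ is attained for yes- and no-instances alike. In a yes-instance, however, charging $a_t$ on a solution set and $0$ elsewhere admits a response with $x_{k+1}=1$. Then $S_o\ge M$, which proves (c). □

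Unless P = NP, parts (a) and (b) show that the algorithm of Theorem 1 cannot be extended to verify its own hypothesis in polynomial time, and that the additive error in Theorem 2 cannot be replaced by a relative one. Part (c) shows that the optimistic variant stays hard on the class where Theorem 1 solves the pessimistic one.

### 7.2. Dependence on the Number of Consumers

In MULTICOLORED CLIQUE, the vertices of a graph are partitioned into independent sets $V_1,\dots,V_k$, each of size $n$, and a clique of size $k$ is sought. This problem is W[1]-hard with parameter $k$. Under ETH, it has no $f(k)n^{o(k)}$-time algorithm for any computable $f$ ([23], Chapters 13 and 14).

**Theorem 4.** *Let $f$ be computable, and consider the task of finding $q\in P$ with $F_p(q)\ge S-\varepsilon\Gamma$. It cannot be solved in time $f(m,\varepsilon)|I|^{O(1)}$ unless FPT = W[1], nor in time $f(m,\varepsilon)|I|^{o(m)}$ unless ETH fails. This holds already for $\varepsilon=1/(3m^2)$ and data encoded in unary.*

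**Proof.** Take an instance of MULTICOLORED CLIQUE with $k\ge2$, and put $h=\binom k2$. Number the vertices of each class by $\nu^+(v)\in[n]$, and let $\nu^-(v)=n+1-\nu^+(v)$. Put

$$N=3n+3,\qquad L=k+6h+2,\qquad M=2NL,\qquad Z=k+12h+6.$$

There is one period for each vertex, one for each edge, and an extra period $r$. Their wholesale prices are $-M$, $-2M$ and $-3M$, respectively. All prices range over $[0,N]$, and $B=TN$. All lower bounds on consumption are zero, as are all capacities $x^u_{it}$ and utilities not listed below. There are $m=3k+1$ followers:

- For each $j\in[k]$, a *selector* has demand limit $1$. It has capacity $1$ and utility $1$ at each $v\in V_j$.
- For each $j\in[k]$, two *checkers* $j^+$ and $j^-$ each have demand limit $k-1$. Checker $j^\pm$ has capacity $1$ and utility $3\nu^\pm(v)$ at each $v\in V_j$. It has capacity $1$ and utility $3\nu^\pm(v)+1$ at each edge with an end $v\in V_j$.
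- One *monitor* has demand limit $2(h+1)$. It has capacity $2$ and utility $N$ at each edge, and capacity $2(h+1)$ and utility $1$ at $r$.

The demand limits of the checkers sum to $4h$, and all demand limits sum to $L$.

*Suppose there is a clique of size $k$.* Charge $0$ at its vertices, at its edges and at $r$, and charge $N$ elsewhere. Each selector buys its clique vertex. Each checker buys its $k-1$ clique edges. The monitor buys $2h$ units at the clique edges and $2$ units at $r$. This response is unique, so

$$S\ge(k+8h+4h+6)M=ZM.$$

*Suppose there is no such clique.* Fix $q\in P$, and let $x$ be a vertex of $\Omega(q)$. It is a vertex of $X$, hence integral. Let $E'$ be the set of edges with $q_e\le3n+1$. Let $\sigma\le k$ be the selectors' total purchase, and let $z$ be the checkers' total purchase at edges.

No follower buys at a negative weight. The checkers therefore use no edges outside $E'$, and $z\le4\min\{|E'|,h\}$. The monitor has weight at least $2$ on $E'$ and at most $1$ at $r$. Its purchase at $r$ is thus at most $2(h+1)-2\min\{|E'|,h+1\}$. Summing over the three types of followers gives

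$$-\frac{c\cdot x}{M}\le\sigma+(4h+z)+6(h+1)-2\min\{|E'|,h+1\}\le Z. \tag{6}$$

For the last inequality, note that $z-2\min\{|E'|,h+1\}$ is at most $2|E'|$ if $|E'|\le h$, and at most $2h-2$ otherwise.

Equality throughout (6) would require $\sigma=k$, $|E'|=h$ and $z=4h$. Then each selector $j$ buys a vertex $v_j\in V_j$, so $q_{v_j}\le1$. Each edge of $E'$ is bought by all four of its checkers, and no checker buys at a vertex. Let $e\in E'$ have an end $v\in V_j$. The schedules of $j^+$ and $j^-$ are greedy, so

$$3\nu^\pm(v_j)-1\le3\nu^\pm(v_j)-q_{v_j}\le3\nu^\pm(v)+1-q_e\le3\nu^\pm(v)+1.$$

By integrality, $\nu^\pm(v_j)\le\nu^\pm(v)$ for both signs, whence $v=v_j$. All $h$ edges of $E'$ would then join vertices among $v_1,\dots,v_k$, and these would form a clique.

The integer on the left of (6) is therefore at most $Z-1$. Since $q\cdot x\le NL=M/2$, it follows that $F_p(q)\le(Z-\tfrac12)M$ for every $q\in P$.

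Finally, $R=3M+N\le4M$ and $9L\le3m^2$. For $\varepsilon=1/(3m^2)$, this gives $\varepsilon\Gamma\le R/9<M/2$. A tariff with $F_p(q)\ge S-\varepsilon\Gamma$ thus satisfies $F_p(q)>(Z-\tfrac12)M$ exactly when the clique exists. The instance has polynomial size in unary, and $m=3k+1$, so both claims follow. □

## 8. Conclusions and Managerial Implications

The pessimistic tariff problem is solvable exactly in strongly polynomial time whenever it has an optimal solution, although recognizing this case is coNP-complete. For a fixed number of consumers, every instance can be approximated within $\varepsilon\Gamma$ in time polynomial in $|I|$ and $1/\varepsilon$. Under ETH, the exponent cannot be made sublinear in the number of consumers.

### 8.1. Managerial Implications

The tariff $q^\circ$ depends only on the consumers' data and the price regulations. Wholesale prices affect whether an optimal tariff exists and what it earns, but $q^\circ$ is optimal in every case where one exists. If some tariff guarantees more than $q^\circ$, then no tariff is optimal, and the retailer has to choose a tolerance. Lemmas 2 and 3 turn that tolerance into an explicit perturbation that can be used with any solver for the optimistic variant.

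### 8.2. Directions for Future Research

The results are theoretical, and the running time of Algorithm 1 is large even for moderate $m$. A computational comparison with the MILP of [1] remains to be carried out. Theorem 1 covers linear models of storage and generation, whereas Theorem 2 relies on a single threshold per consumer. Whether a similar scheme exists for a fixed number of consumers with batteries is left open.

## References

1. Kis, T.; Kovács, A.; Mészáros, C. On optimistic and pessimistic bilevel optimization models for demand response management. *Energies* **2021**, *14*, 2095.
2. Zugno, M.; Morales, J.M.; Pinson, P.; Madsen, H. A bilevel model for electricity retailers' participation in a demand response market environment. *Energy Econ.* **2013**, *36*, 182–197.
3. Kovács, A. On the computational complexity of tariff optimization for demand response management. *IEEE Trans. Power Syst.* **2018**, *33*, 3204–3206.
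4. Dempe, S. *Foundations of Bilevel Programming*; Kluwer: Dordrecht, The Netherlands, 2002.
5. Molodtsov, D.A. The solution of a class of non-antagonistic games. *USSR Comput. Math. Math. Phys.* **1976**, *16*, 67–72.
6. Loridan, P.; Morgan, J. Weak via strong Stackelberg problem: New results. *J. Glob. Optim.* **1996**, *8*, 263–287.
7. Wiesemann, W.; Tsoukalas, A.; Kleniati, P.M.; Rustem, B. Pessimistic bilevel optimization. *SIAM J. Optim.* **2013**, *23*, 353–380.
8. Zeng, B. A practical scheme to compute the pessimistic bilevel optimization problem. *INFORMS J. Comput.* **2020**, *32*, 1128–1142.
9. Henke, D.; Lefebvre, H.; Schmidt, M.; Thürauf, J. On coupling constraints in pessimistic linear bilevel optimization. *arXiv* **2025**, arXiv:2503.01563.
10. Stein, O.; Zemkoho, A. A true single-level reformulation for pessimistic bilevel optimization. *arXiv* **2026**, arXiv:2609.38014.
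11. Buchheim, C. Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. *arXiv* **2023**, arXiv:2307.06639.
12. Sugishita, N.; Carvalho, M. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. *arXiv* **2025**, arXiv:2510.21126.
13. Grüne, C.; Henke, D.; Rotenberg, E.; Wulf, L. The complexity of Stackelberg pricing games. *arXiv* **2025**, arXiv:2511.05700.
14. Bui, Q.M.; Carvalho, M.; Neto, J. Asymmetry in the complexity of the multi-commodity network pricing problem. *Math. Program.* **2024**, *208*, 425–461.
15. Jacquet, Q.; van Ackooij, W.; Alasseur, C.; Gaubert, S. Quadratic regularization of bilevel pricing problems and application to electricity retail markets. *arXiv* **2021**, arXiv:2110.02765.
16. Buchheim, C.; Henke, D.; Irmai, J. The stochastic bilevel continuous knapsack problem with uncertain follower's objective. *arXiv* **2021**, arXiv:2108.12303.
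17. Alves, M.J.; Antunes, C.H. A semivectorial bilevel programming approach to optimize electricity dynamic time-of-use retail pricing. *Comput. Oper. Res.* **2018**, *92*, 130–144.
18. Calvete, H.I.; Galé, C.; Hernández, A.; Iranzo, J.A. A novel approach to pessimistic bilevel problems. An application to the rank pricing problem with ties. *Optimization* **2025**, *74*, 2823–2856.
19. Ibarra, O.H.; Kim, C.E. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* **1975**, *22*, 463–468.
20. Tardos, É. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* **1986**, *34*, 250–256.
21. Rockafellar, R.T. *Convex Analysis*; Princeton University Press: Princeton, NJ, USA, 1970.
22. Garey, M.R.; Johnson, D.S. *Computers and Intractability*; Freeman: San Francisco, CA, USA, 1979.
23. Cygan, M.; Fomin, F.V.; Kowalik, Ł.; Lokshtanov, D.; Marx, D.; Pilipczuk, M.; Pilipczuk, M.; Saurabh, S. *Parameterized Algorithms*; Springer: Cham, Switzerland, 2015.
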